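# A Short Proof of the Characterization of Contrastive Identification in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In *contrastive identification in the limit*, a learner must recover an unknown set from a stream of unordered pairs, each with one point inside the set and one outside. Li, Han, Jiang, and Gao [NeurIPS 2026] introduced this model and determined which countable classes are identifiable when an adversary corrupts finitely many pairs, whether or not the learner knows the budget. We give a short, self-contained proof of their full theorem. Sufficiency follows from the triangle inequality, with one learning rule for known and unknown budgets. Necessity follows from a locking sequence and a finite induction, once one observes that $k$ arbitrary pairs can cover any $2k$ points. The proof needs no defect numbers, charging lemmas, or compactness argument. It also extends to streams that omit positives, and shows that one corrupted pair costs exactly as much as two omitted points.

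## 1 Introduction

Gold [1967] asked when a learner that reads an infinite stream of examples can settle on the hypothesis that produced it. For streams of positive examples, Angluin [1980] gave the answer: every hypothesis must have a finite *tell-tale* subset that lies in no strictly smaller hypothesis of the class.

**Contrastive identification in the limit.** Li et al. [2026a] replaced positive examples by unordered pairs whose two points have different labels. The stream must mention every positive, but it never says which point of a pair is positive, and up to $k$ pairs may be arbitrary. Their central theorem characterizes the identifiable classes for every known $k$ and for unknown finite $k$. It contains their characterization for clean data as the case $k=0$. Their proof first develops a calculus of cells and defects for two hypotheses. We show that the theorem can be proved directly.

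### 1.1 Our main results

**(1) A short proof at every budget.** Put $\theta_k=2k+1$ for a known budget $k$, and $\theta_k=\infty$ for an unknown one. The theorem says that a class is identifiable exactly when two conditions hold. Incomparable members must cover the space and share at least $\theta_k$ points. Each member must have a finite subset of which every strictly smaller member misses at least $\theta_k$ points. This is Theorem 6.10 of Li et al. [2026a] and Theorem 5.2 of the extended version [Li et al., 2026b]. We prove it, with no added assumption, as Theorem 4.1. The whole proof is Lemma 3.3 together with Section 4.

**(2) Consequences of the same argument.** We recover the three-way characterization for clean data (Corollary 5.1) and the correctness of the least-violation rule of Li et al. (Proposition 5.2). We also show that the threshold becomes $2k+m+1$ if the stream may omit $m$ positives (Proposition 5.3).

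### 1.2 Technical overview

**Sufficiency: violations are distances.** The indicator that a pair $p$ is invalid for a set $h$ equals the distance from $|p\cap h|$ to $1$. For nested sets, the triangle inequality therefore bounds the number of observed points in their difference by the sum of their violation counts. Two sets that cover the space become nested when one is complemented, and complementing changes no violation count. No other lower bound is needed.

**Necessity: corrupted pairs need no design.** The adversary can dispose of any $2k$ points by pairing them with one another at the start of the stream. This costs every hypothesis at most $k$ violations, whatever the labels are. Locking the learner afterwards gives a finite set that exposes one further missed point of any smaller hypothesis that misses the chosen points. We iterate this $2k+1$ times.

The table compares the two proofs, using the numbering of the conference version.

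| Step | Li et al. [2026a] | This paper |
|---|---|---|
| Counting violations | Cell and defect classification (Lemma C.1); three charging arguments (Lemmas C.2 and C.3, inequality (2)) | Triangle inequality |
| Sufficiency | Two learners, analyzed separately | One learner, one analysis |
| Overlap condition | Two-hypothesis theorem (Theorem 6.9), with corrupted pairs chosen cell by cell | Arbitrary opening pairs |
| Tell-tale condition | Infinitely repeated pigeonhole argument; separate diagonal constructions for known and unknown budgets | One locking argument and a finite induction |

## 2 Related Work

**Identification in the limit.** Learning by enumeration is due to Gold [1967], locking sequences to Blum and Blum [1975], and tell-tales to Angluin [1980]. Fulk and Jain [1996] study spurious and missing data in Gold's model. Two further devices used below are standard. Ranking hypotheses by index plus number of errors is a complexity-penalized form of enumeration. Our induction is the bounded search tree familiar from hitting-set problems [Downey and Fellows, 1999]. Recursively chosen tell-tales also occur, for a different purpose, in the characterization of list identification by Charikar et al. [2026].

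**Learning from pair signals.** The model and Theorem 4.1 belong to Li et al. [2026a]. We retain four of their ideas: the eligibility test, shared presentations made of commonly valid pairs, pairing positives with a fixed negative, and spending the budget on an opening block that covers $2k$ points. Their diagonal construction (Lemma C.4) is itself a form of the locking argument. Our contribution is the set of replacements in the table above. The extended version [Li et al., 2026b] recasts the cells as antipodal patterns and, according to its overview, still rests on defects and charging. We know of no other proof. Both versions also treat generation in the limit, which we do not revisit.

## 3 Preliminaries

**Setting.** Let $\mathcal X$ be countably infinite and $\mathbb N=\{0,1,\dots\}$. We identify a hypothesis with its set of positives. Throughout, $\mathcal H$ is a nonempty countable class of *proper nontrivial* hypotheses, meaning sets $h$ with $\varnothing\subsetneq h\subsetneq\mathcal X$. They may be finite or infinite. A *text* for a nonempty countable set $Y$ is an infinite sequence whose set of terms is $Y$. Juxtaposition of sequences denotes concatenation.

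A *pair* is a two-element subset $p$ of $\mathcal X$. It *crosses* $h$ if $|p\cap h|=1$, and *violates* $h$ otherwise. For a finite or infinite sequence $P=(p_t)$ of pairs, put
$$\mathrm{Seen}(P):=\bigcup_t p_t,\qquad \mathrm{viol}_h(P):=|\{t: p_t\text{ violates }h\}|.$$
We say that $P$ *covers* $S$ if $S\subseteq\mathrm{Seen}(P)$, and write $P_{\le n}$ for the first $n$ terms of $P$.

**Definition 3.1** (Budgets and presentations [Li et al., 2026a])**.** A *budget* is an element $k$ of $\mathbb N\cup\{\mathrm{Fin}\}$, where "$c\le\mathrm{Fin}$" means that $c$ is finite. A *$k$-presentation* of $h$ is an infinite sequence $P$ of pairs that covers $h$ and has $\mathrm{viol}_h(P)\le k$. As in the original definition, violating pairs count towards coverage. Put $\theta_k:=2k+1$ for $k\in\mathbb N$, and $\theta_{\mathrm{Fin}}:=\infty$.

**Definition 3.2** (Identification in the limit)**.** An *identifier* is a function $M$, not necessarily computable, from finite sequences to $\mathcal H$. It *converges to $h$ on $P$* if $M(P_{\le n})=h$ for all large $n$. We write $\mathcal H\in k\text{-}\mathsf{CtrId}$ if some identifier converges to $h$ on every $k$-presentation of every $h\in\mathcal H$. We put $\mathsf{CtrId}:=0\text{-}\mathsf{CtrId}$, and define $\mathsf{TxtId}$ likewise with texts for $h$ in place of presentations.

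We use one classical fact, and include its proof.

**Lemma 3.3** (Locking sequences [Blum and Blum, 1975])**.** *Let $Y$ be nonempty and countable, and let $F$ be a function on finite sequences over $Y$ that converges to $g$ on every text for $Y$. Then there is a finite sequence $\sigma$ over $Y$ with $F(\sigma\tau)=g$ for every finite sequence $\tau$ over $Y$.*

*Proof.* Otherwise every finite sequence has a finite extension on which $F\ne g$. Fix a text $y_1,y_2,\dots$ for $Y$. Start from the empty sequence, and in round $i$ pass to such an extension and then append $y_i$. The result is a text for $Y$ on which $F\neq g$ infinitely often. □

## 4 Identification: Counting and Locking

**Theorem 4.1** (Identification at every budget [Li et al., 2026a])**.** *For every $k\in\mathbb N\cup\{\mathrm{Fin}\}$, the class $\mathcal H$ lies in $k\text{-}\mathsf{CtrId}$ exactly when both of the following hold.*

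(I) *If $f,g\in\mathcal H$ are incomparable under inclusion, then $f\cup g=\mathcal X$ and $|f\cap g|\ge\theta_k$.*

(II) *For each $g\in\mathcal H$ there is a finite $T_g\subseteq g$ with $|T_g\setminus f|\ge\theta_k$ for all $f\in\mathcal H$ such that $f\subsetneq g$.*

For $k=\mathrm{Fin}$, condition (II) says that no member strictly contains another.

### 4.1 A triangle inequality for violations

**Lemma 4.2** (Violation inequality)**.** *For all $f,g\subseteq\mathcal X$ and every sequence $P$ of pairs,*
$$\mathrm{viol}_f(P)+\mathrm{viol}_g(P)\ \ge\ \begin{cases}|\mathrm{Seen}(P)\cap(g\setminus f)|&\text{if } f\subseteq g,\\ |\mathrm{Seen}(P)\cap f\cap g|&\text{if } f\cup g=\mathcal X.\end{cases}$$

*Proof.* A pair $p$ contributes $\big||p\cap h|-1\big|$ to $\mathrm{viol}_h$. If $f\subseteq g$, then
$$|p\cap(g\setminus f)|=|p\cap g|-|p\cap f|\le\big||p\cap g|-1\big|+\big||p\cap f|-1\big|,$$
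and summing over $P$ gives the first bound. For the second, apply the first to $\mathcal X\setminus f\subseteq g$, noting that $\mathcal X\setminus f$ and $f$ are violated by the same pairs. □

### 4.2 Sufficiency

Assume (I) and (II), and list $\mathcal H=\{h_0,h_1,\dots\}$. Call $g$ *eligible* at time $n$ if $P_{\le n}$ covers $T_g$ and $\mathrm{viol}_g(P_{\le n})\le k$. The identifier outputs the eligible $h_i$ with the least *score*
$$i+\mathrm{viol}_{h_i}(P_{\le n}).$$
It breaks ties by index, and outputs $h_0$ if nothing is eligible.

Let $P$ be a $k$-presentation of $h=h_j$. The score of $h$ never exceeds the finite number $s:=j+\mathrm{viol}_h(P)$, and $h$ is eligible from some time on. From then on, every output is eligible and has score at most $s$, hence index at most $s$.

Suppose the outputs do not converge to $h$. Then a single $g\ne h$ is output at infinitely many of these times. So $P$ covers $T_g$. Also $\mathrm{viol}_g(P)\le k$: this follows from eligibility if $k\in\mathbb N$, and from $\mathrm{viol}_g(P)\le s$ if $k=\mathrm{Fin}$. Therefore
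$$\mathrm{viol}_g(P)+\mathrm{viol}_h(P)<\theta_k.\tag{1}$$

But $P$ covers $T_g$, $T_h$ and $g\cap h$. If $g$ and $h$ are nested, then by (II) it covers at least $\theta_k$ points of their difference. If they are incomparable, then by (I) their union is $\mathcal X$ and $P$ covers at least $\theta_k$ points of their intersection. In both cases Lemma 4.2 contradicts (1). □

### 4.3 Necessity

Let $M$ witness $\mathcal H\in k\text{-}\mathsf{CtrId}$. For each $L\subseteq\mathcal X$ with $|L|<\theta_k$, fix a sequence $\pi_L$ of at most $k$ pairs that covers $L$: pair the points of $L$ with one another, and give a leftover point any partner. Because of its length alone, $\pi_L$ violates every hypothesis at most $k$ times.

**Condition (I).** Let $f,g\in\mathcal H$ be incomparable, and let $Q$ be a text for the set of pairs that cross both. This set contains every pair joining $f\setminus g$ to $g\setminus f$. So it is nonempty, and $Q$ covers both differences.

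If some $d$ lies outside $f\cup g$, then the pairs $\{x,d\}$ with $x\in f\cap g$ also occur in $Q$, so $Q$ is a $k$-presentation of both $f$ and $g$. If $|f\cap g|<\theta_k$, then $\pi_{f\cap g}Q$ is a $k$-presentation of both. Since $M$ cannot converge to two hypotheses on one stream, neither case occurs.

**Condition (II).** Fix $g\in\mathcal H$ and $d\notin g$. For a sequence $\tau=(x_t)$ over $g$, write $\tau^d:=(\{x_t,d\})$. Note that $\{x_t,d\}$ crosses a set $f\subseteq g$ exactly when $x_t\in f$.

Let $L\subsetneq g$ with $|L|<\theta_k$. For every text $\tau$ for $g\setminus L$, the stream $\pi_L\tau^d$ is a $k$-presentation of $g$. Lemma 3.3, applied to $\tau\mapsto M(\pi_L\tau^d)$, gives a finite sequence $\sigma_L$ over $g\setminus L$ such that
$$M(\pi_L\,\sigma_L^d\,\tau^d)=g\qquad\text{for every finite }\tau\text{ over }g\setminus L.$$
Now let $f\in\mathcal H\setminus\{g\}$ satisfy $f\subseteq g\setminus L$, and let $\tau$ be a text for $f$. The stream $\pi_L\sigma_L^d\tau^d$ covers $f$, yet $M$ converges to $g$ on it. So it must violate $f$ more often than the budget allows. As $\tau^d$ never violates $f$, we obtain:
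$$\mathrm{viol}_f(\pi_L\sigma_L^d)\ \text{ exceeds the budget }k.\tag{2}$$

If $k=\mathrm{Fin}$, then (2) is impossible, because $\pi_L\sigma_L^d$ is finite. Taking $L=\varnothing$ shows that no member lies strictly inside $g$, so $T_g=\varnothing$ works.

If $k\in\mathbb N$, then (2) forces a violation in $\sigma_L^d$. Let $S_L\subseteq g\setminus L$ be the finite set of terms of $\sigma_L$. We have shown:
$$\text{every member }f\subsetneq g\text{ that is disjoint from }L\text{ also misses a point of }S_L.\tag{3}$$
Define finite subsets of $g$ by $U_0:=\varnothing$ and
$$U_{j+1}:=U_j\cup\bigcup\{S_L:\ L\subseteq U_j,\ |L|=j,\ L\ne g\}\qquad(0\le j\le 2k).$$
We claim that every member $f\subsetneq g$ misses at least $j$ points of $U_j$. This is trivial for $j=0$. Suppose $j\le 2k$ and $f$ is disjoint from a $j$-element set $L\subseteq U_j$. Then $L\ne g$ because $f$ is nonempty, and by (3), $f$ misses a further point in $S_L\subseteq U_{j+1}\setminus L$. This proves the claim, so $T_g:=U_{2k+1}$ satisfies (II). The proof of Theorem 4.1 is complete. □

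## 5 Consequences: Clean Data, Unknown Budgets, and Omissions

The results of this section are not used above. Their proofs are in Appendix A.

For distinct $g,h\in\mathcal H$, say that $g$ is *not eliminable from* $h$ if some $0$-presentation of $h$ never violates $g$.

**Corollary 5.1** (Clean data [Li et al., 2026a, Theorem 4.7])**.** *These three statements are equivalent.*

(i) *$\mathcal H\in\mathsf{CtrId}$.*

(ii) *$\mathcal H\in\mathsf{TxtId}$, and $h\subsetneq g$ whenever $g$ is not eliminable from $h$.*

(iii) *$\mathcal H\in\mathsf{TxtId}$, and any two incomparable members intersect and have union $\mathcal X$.*

For unknown budgets, the original proof shows that a rule with no index penalty succeeds. Lemma 4.2 gives this as well.

**Proposition 5.2** (Least-violation rule [Li et al., 2026a])**.** *Every $\mathcal H\in\mathrm{Fin}\text{-}\mathsf{CtrId}$ is identified from $\mathrm{Fin}$-presentations by outputting the first hypothesis that minimizes $\mathrm{viol}_g(P_{\le n})$.*

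The adversary of Section 4.3 uses corruption only to avoid presenting certain positives honestly. Omissions serve the same purpose, at the rate of two omitted points per corrupted pair.

**Proposition 5.3** (Corruption and omission)**.** *Let $k,m\in\mathbb N$, and admit as presentations of $h$ all infinite sequences $P$ of pairs with $\mathrm{viol}_h(P)\le k$ and $|h\setminus\mathrm{Seen}(P)|\le m$. Then $\mathcal H$ is identifiable exactly when* (I) *and* (II) *hold with $2k+m+1$ in place of $\theta_k$.*

## 6 Conclusion

The threshold $2k+1$ has an elementary explanation on each side. The adversary can cover $2k$ points with $k$ pairs. The learner can use the fact that two hypotheses within budget have at most $2k$ violations between them. Like the original, our proof is information-theoretic: for known budgets the identifier is given the sets $T_g$, and we do not address when they can be computed.

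## Appendix

## A Omitted Proofs from Section 5

*Proof of Corollary 5.1.* At $k=0$, condition (II) is equivalent to $\mathcal H\in\mathsf{TxtId}$. This is Angluin's theorem, whose standard proof we recall.

Given a text identifier, let $T_g$ be the set of terms of a locking sequence $\sigma$ for $g$. If a member $f\subsetneq g$ contained $T_g$, then $\sigma$ followed by a text for $f$ would be a text for $f$ on which the identifier converges to $g$. Conversely, given (II), output the first $g$ such that the set of points seen contains $T_g$ and lies in $g$. The target $h$ qualifies from some time on, so only finitely many hypotheses are ever output. Any $g$ that qualifies infinitely often satisfies $T_g\subseteq h\subseteq g$, and therefore equals $h$.

Thus (i) ⇔ (iii) is Theorem 4.1 at $k=0$.

(ii) ⇒ (iii). Suppose incomparable members $f,g$ are disjoint or have $f\cup g\ne\mathcal X$. Then the stream $Q$ of Section 4.3 is a $0$-presentation of both. So $g$ is not eliminable from $f$, contrary to (ii).

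(iii) ⇒ (ii). If $h\not\subseteq g$, then either $g\subsetneq h$, or $g$ and $h$ intersect and have union $\mathcal X$. In both cases Lemma 4.2 gives $\mathrm{viol}_g(P)\ge1$ for every $0$-presentation $P$ of $h$. □

*Proof of Proposition 5.2.* We may assume $|\mathcal H|\ge2$. By Theorem 4.1, any two members have union $\mathcal X$ and infinite intersection. Let $P$ be a $\mathrm{Fin}$-presentation of $h$, and put $c:=\mathrm{viol}_h(P)$. Then $\mathrm{Seen}(P)$ is infinite, and Lemma 4.2 gives $\mathrm{viol}_g(P)=\infty$ for every member $g\ne h$.

Every point lies in at least two of any three distinct members. So if three members each have at most $c$ violations on $P_{\le n}$, applying Lemma 4.2 to each two of them gives $|\mathrm{Seen}(P_{\le n})|\le6c$. Hence at some time at most one member other than $h$ has at most $c$ violations. Counts never decrease, and that member's count eventually exceeds $c$. From then on $h$ is the unique minimizer. □

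*Proof of Proposition 5.3.* Put $\theta:=2k+m+1$.

*Necessity.* For $|L|<\theta$, let $\pi_L$ consist of at most $k$ pairs that cover all but at most $m$ points of $L$. In Section 4.3, the stream $\pi_{f\cap g}Q$ then omits at most $m$ points of $f\cup g$, and $\pi_L\tau^d$ omits at most $m$ points of $g$ when $\tau$ is a text for $g\setminus L$. These streams are therefore admitted, and the proofs of (I) and (3) apply with $\theta$ in place of $\theta_k$. Run the recursion for $0\le j<\theta$ and take $T_g:=U_\theta$.

*Sufficiency.* In the eligibility test of Section 4.2, require only that $P_{\le n}$ cover all but at most $m$ points of $T_g$, keeping the bound on violations. The target $h$ is still eligible from some time on. If the outputs do not converge to $h$, we obtain as before a member $g\ne h$ with
$$|T_g\setminus\mathrm{Seen}(P)|\le m\qquad\text{and}\qquad\mathrm{viol}_g(P)+\mathrm{viol}_h(P)\le2k.$$
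Let $W$ be $T_g\setminus h$ if $h\subsetneq g$, let it be $T_h\setminus g$ if $g\subsetneq h$, and let it be $g\cap h$ otherwise. Then $|W|\ge\theta$ by (I) and (II). Since $W$ lies in $T_g$ or in $h$, the stream covers at least $\theta-m=2k+1$ of its points. This contradicts Lemma 4.2. □
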